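# A Short Proof of the Expressivity of Persistent Homology in Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology turns a filtered graph into a multi-scale descriptor, whose power depends on the choice of filtration. Ballester and Rieck showed that, for each $k\geq 2$, some equivariant filtration has zero-dimensional persistence diagrams that are at least as expressive as the folklore Weisfeiler–Leman test $k$-FWL. This paper gives a proof of a few lines that neither runs the test nor encodes its colours. It only uses the fact that finite graphs can be listed. The resulting filtration works for all $k$ at once, is also available on clique complexes, and distinguishes all non-isomorphic graphs.

## 1 Introduction

Methods in graph learning are commonly compared by their *expressivity*, i.e. by the pairs of graphs that they can tell apart, with the Weisfeiler–Leman hierarchy serving as the yardstick [7, 12]. For persistent homology, this question has been studied both theoretically [2, 5, 6, 10] and empirically [2, 11]. The main theorem of Ballester and Rieck [2, Theorem 1] states that zero-dimensional persistence diagrams of a suitable equivariant filtration match any given level of the hierarchy.

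Their proof has three steps. It runs $k$-FWL, packs the resulting multiset of colours into one integer by a digit encoding that is shown to be injective, and uses this integer as the value of a constant filtration. Verma et al. [10] also start from the colours of $k$-FWL, which they hash into vertex colours before appealing to the theory of colour-separating sets [6].

**Contributions.** We show that the colours are not needed. We keep the constant filtration, which is the idea of Ballester and Rieck, and replace their first two steps by a single definition: the value of a graph is *its first position in a list of all graphs*. The proof is self-contained and gives a stronger conclusion, namely that the diagram determines the graph up to isomorphism. This also settles, as existence questions, two points left open in [2]: whether clique complexes suffice, and whether the comparison with $k$-FWL can be made strict. We add two complements, neither of which is used in the proof:

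1. a filtration whose values are unmodified colours of $k$-FWL, and
2. a count showing that exponentially many filtration values are unavoidable.

**Guide for readers.** Sections 2 and 3 fix the terminology, and Section 4 states the results. Appendix A attributes the ideas that we use, while Appendix B contains the proofs. Readers who know [2] need only the proof of Theorem 1, which opens Appendix B.

## 2 Background & Notation

All graphs $G=(V,E)$ are finite, simple, and undirected, with $n=|V|\geq 1$. (The graph without vertices may be added at no cost, since it alone has an empty diagram.) We write $G\simeq G'$ for isomorphic graphs and $\{\!\!\{\cdot\}\!\!\}$ for multisets. An *invariant* is a function on graphs that agrees on isomorphic graphs.

**Definition 1** (Expressivity). An invariant $I$ is *at least as expressive* as an invariant $J$ if $I(G)=I(G')$ implies $J(G)=J(G')$ for all graphs $G,G'$. It is *strictly more expressive* if, in addition, the converse fails for some pair.

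**Topological Features of Simplicial Complexes.** A *filtration* of a finite simplicial complex $K$ is a function $f\colon K\to\mathbb R$ with $f(\tau)\leq f(\sigma)$ whenever $\tau\subseteq\sigma$. As $a$ increases, connected components of the sublevel complex $f^{-1}((-\infty,a])$ are created and merged. At each merge, one oldest component survives and the others are destroyed.

The *zero-dimensional persistence diagram* is the multiset of the resulting pairs of creation and destruction values, with second entry $\infty$ for a component that is never destroyed [4]. We omit points on the diagonal. Keeping them would not affect our results.

## 3 Properties of Filtrations

We use the framework of [2]. A *filtration generator* assigns to each graph $G$ a simplicial complex $K_G$ with vertex set $V$, together with a filtration $f_G$ of $K_G$. We denote the zero-dimensional diagram of $f_G$ by $\mathcal D_0(G)$. The generator is *equivariant* if every isomorphism $\varphi\colon G\to G'$ induces an isomorphism $K_G\to K_{G'}$ with $f_G=f_{G'}\circ\varphi$.

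For a fixed maximum dimension $d\geq 0$, there are two types of generators:

1. $K_G$ consists of the non-empty *cliques* of $G$ with at most $d+1$ vertices.
2. $K_G$ consists of *all* non-empty subsets of $V$ with at most $d+1$ vertices.

In both cases, an isomorphism of graphs induces an isomorphism of complexes, because it preserves cardinalities and cliques. Equivariance is thus only a condition on the values of $f_G$.

## 4 The Weisfeiler–Leman Hierarchy

For $k\geq2$, the test $k$-FWL colours the tuples $\mathbf v\in V^k$ by natural numbers [7]. The colour $C_0(\mathbf v)$ records which entries of $\mathbf v$ are equal and which are adjacent. Subsequently,

$$
C_{i+1}(\mathbf v):=\mathtt{RELABEL}\Big(C_i(\mathbf v),\ \{\!\!\{\,\big(C_i(\phi_1(\mathbf v,u)),\dots,C_i(\phi_k(\mathbf v,u))\big)\mid u\in V\,\}\!\!\}\Big), \tag{1}
$$

where $\phi_j(\mathbf v,u)$ is $\mathbf v$ with $u$ in position $j$. The initial colour names and the injective function $\mathtt{RELABEL}$ are fixed for all graphs and rounds.

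Let $M_i(G)$ be the multiset of all colours in round $i$. The test *distinguishes* $G$ and $G'$ if $M_i(G)\neq M_i(G')$ for some $i$. By induction on $i$, isomorphisms preserve colours, so the sequence $(M_i(G))_{i\geq0}$ is an invariant. This is the only property of the test that our main proof needs.

The idea is to list all graphs and let the whole of $K_G$ appear at the first position at which the list contains a copy of $G$. The diagram records this position, and the position identifies $G$.

**Theorem 1.** *For either type and every $d\geq0$, there is an equivariant filtration generator such that $\mathcal D_0(G)=\mathcal D_0(G')$ if and only if $G\simeq G'$. In particular, its zero-dimensional persistence diagrams are at least as expressive as $k$-FWL for every $k\geq2$.*

For type 2, the second sentence gives [2, Theorem 1]. Strictness follows from the theorem of Cai, Fürer, and Immerman [3] that, for every $k$, some pair of non-isomorphic graphs is not distinguished by $k$-FWL.

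**Corollary 1.** *The diagrams of Theorem 1 are strictly more expressive than $k$-FWL for every $k\geq2$.*

Theorem 1, like the theorem it strengthens, is an existence statement. Its generator is computable by exhaustive search, but comparing its diagrams decides graph isomorphism. One may therefore prefer values that are produced by the test itself, as in [2]. The encoding step can be dropped in this case as well, since after $k$ additional rounds *any single colour* determines the entire multiset of colours.

**Proposition 1.** *Let $k\geq2$, and put $t=2n^k+k$ for a graph with $n$ vertices. For either type and every $d\geq 0$, the generator*

$$f_G(\sigma):=\max_{v\in\sigma}C_t(v,\dots,v)$$

*is equivariant, and its zero-dimensional persistence diagrams are at least as expressive as $k$-FWL.*

For fixed $k$, this generator makes polynomially many calls to $\mathtt{RELABEL}$. Both of our generators store their information in the numerical values of the filtration, and some reliance on these values is unavoidable.

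**Proposition 2.** *Suppose that the zero-dimensional diagrams of an equivariant generator are at least as expressive as $k$-FWL for some $k\geq2$. Then its filtrations of graphs with $n$ vertices take at least $2^{n/4-O(\log n)}$ distinct values in total.*

## 5 Discussion

The existence of a filtration that matches $k$-FWL follows from the countability of finite graphs and does not depend on how the test refines colours. Equivariance alone thus places no limit on the expressivity of persistent homology, even in dimension zero and even on the graph itself (type 1 with $d=1$).

Our results make no claim about the degree, curvature, or motif filtrations used in practice [2, 11]. To understand these, a comparison with the Weisfeiler–Leman hierarchy has to account for further restrictions, such as locality, running time, or numerical precision. Proposition 2 is a simple result of this kind: values of $O(\log n)$ bits cannot match even $2$-FWL in dimension zero.

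## References

[1] L. Babai, P. Erdős and S. M. Selkow. 'Random graph isomorphism'. *SIAM Journal on Computing* 9.3 (1980), pp. 628–635.

[2] R. Ballester and B. Rieck. 'On the expressivity of persistent homology in graph learning'. *Proceedings of the Third Learning on Graphs Conference*, 2025. arXiv:2302.09826.

[3] J.-Y. Cai, M. Fürer and N. Immerman. 'An optimal lower bound on the number of variables for graph identification'. *Combinatorica* 12.4 (1992), pp. 389–410.

[4] H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

[5] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck and K. Borgwardt. 'Topological graph neural networks'. *ICLR*, 2022. arXiv:2102.07835.

[6] J. Immonen, A. H. Souza and V. Garg. 'Going beyond persistent homology using persistent homology'. *NeurIPS*, 2023. arXiv:2311.06152.

[7] C. Morris, Y. Lipman, H. Maron, B. Rieck, N. M. Kriege, M. Grohe, M. Fey and K. Borgwardt. 'Weisfeiler and Leman go machine learning: The story so far'. *Journal of Machine Learning Research* 24 (2023). arXiv:2112.09992.

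[8] R. C. Read and D. G. Corneil. 'The graph isomorphism disease'. *Journal of Graph Theory* 1.4 (1977), pp. 339–363.

[9] T. H. Schulz, P. Welke and S. Wrobel. 'Graph filtration kernels'. *AAAI*, 2022. arXiv:2110.11862.

[10] Y. Verma, A. H. Souza and V. Garg. 'Positional encoding meets persistent homology on graphs'. *ICML*, 2025. arXiv:2506.05814.

[11] M. Vila-Miñana, R. Jankowski, A. Ferrà Marcús, R. Ballester, M. Á. Serrano and C. Casacuberta. 'Motif-based filtrations for persistent homology: A framework for graph isomorphism and property prediction'. 2026. arXiv:2604.15265.

[12] K. Xu, W. Hu, J. Leskovec and S. Jegelka. 'How powerful are graph neural networks?' *ICLR*, 2019.

[13] B. Zhang, S. Luo, L. Wang and D. He. 'Rethinking the expressive power of GNNs via graph biconnectivity'. *ICLR*, 2023. arXiv:2301.09505.

## Appendix A: Extended Literature Review

The closest work is that of Ballester and Rieck [2], who point out that a constant filtration recovers any real-valued invariant. What we add is the choice of invariant, which makes the rest of their argument unnecessary. Naming isomorphism classes by numbers is classical [8], and countability arguments are familiar from the theory of graph neural networks [12].

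Horn et al. [5] treat $1$-WL by enumerating its colours and using them as vertex values. Verma et al. [10, Proposition 4.4] treat $k$-FWL by hashing, at each vertex, the stable colours of the tuples containing that vertex. They obtain a colour-separating set in the sense of Immonen et al. [6]. Proposition 1 follows this line of work, but uses the standard vertex colouring $v\mapsto C_t(v,\dots,v)$; see e.g. [13]. We regard the fact that one colour determines the whole multiset as folklore.

Schulz et al. [9] use graph canonisation to construct a filtration that distinguishes all non-isomorphic graphs. This anticipates the completeness in Theorem 1 for a different descriptor, namely histograms of Weisfeiler–Leman labels tracked along the filtration.

## Appendix B: Theorems & Proofs

Each statement is repeated before its proof.

**Theorem 1.** *For either type and every $d\geq0$, there is an equivariant filtration generator such that $\mathcal D_0(G)=\mathcal D_0(G')$ if and only if $G\simeq G'$. In particular, its zero-dimensional persistence diagrams are at least as expressive as $k$-FWL for every $k\geq2$.*

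*Proof.* List the finitely many graphs on $\{1,\dots,n\}$, for $n=1,2,\dots$ in turn, as $H_1,H_2,\dots$. Give every simplex of $K_G$ the value

$$N(G):=\min\{\,i\mid H_i\simeq G\,\}. \tag{2}$$

All of $K_G$ appears at once, so $\mathcal D_0(G)$ consists of one point $(N(G),\infty)$ for each component of $K_G$. Isomorphic graphs have isomorphic complexes and the same value of $N$, so the generator is equivariant and their diagrams agree. Conversely, equal diagrams give $N(G)=N(G')$, hence $G\simeq H_{N(G)}\simeq G'$, and $k$-FWL does not distinguish isomorphic graphs. ∎

To obtain *exactly* the expressivity of $k$-FWL, use type 2 and replace '$H_i\simeq G$' in (2) by '$k$-FWL does not distinguish $H_i$ and $G$'. The diagram then determines the equivalence class of $G$ under the test. It also depends only on this class, since the class determines both $N(G)$ and $n$.

**Corollary 1.** *The diagrams of Theorem 1 are strictly more expressive than $k$-FWL for every $k\geq2$.*

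*Proof.* By [3], some pair of non-isomorphic graphs is not distinguished by $k$-FWL. By Theorem 1, their diagrams differ. ∎

**Proposition 1.** *Let $k\geq2$, and put $t=2n^k+k$ for a graph with $n$ vertices. For either type and every $d\geq0$, the generator $f_G(\sigma):=\max_{v\in\sigma}C_t(v,\dots,v)$ is equivariant, and its zero-dimensional persistence diagrams are at least as expressive as $k$-FWL.*

*Proof.* Isomorphisms preserve $n$ and all colours. The generator is therefore equivariant, and isomorphic graphs have the same filtered complex up to renaming vertices, hence the same diagram.

The least creation value in $\mathcal D_0(G)$ is $\min f_G$, which equals $C_t(\mathbf v)$ for some tuple $\mathbf v$. For $0\leq j\leq k$, let

$$S_j:=\{\!\!\{\,C_{t-j}(u_1,\dots,u_j,v_{j+1},\dots,v_k)\mid u_1,\dots,u_j\in V\,\}\!\!\}.$$

By (1), we obtain $S_j$ from $S_{j-1}$ by inverting $\mathtt{RELABEL}$ on each element and collecting the $j$th entries of the tuples in the resulting multisets. This rule does not depend on the graph. Since $S_0=\{\!\!\{C_t(\mathbf v)\}\!\!\}$, the diagram determines $S_k=M_{t-k}(G)$, and with it $|S_k|=n^k$.

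Now suppose that $\mathcal D_0(G)=\mathcal D_0(G')$. Then both graphs have $n$ vertices, and $M_r(G)=M_r(G')$ for $r=2n^k$. The colours of each round partition the disjoint union $V^k\sqcup V'^k$, which has $r$ elements. By (1), each partition refines the previous one and is determined by it, so the partitions are constant from round $r$ onwards. The partition of round $r$ thus refines that of every round. Each of its classes contains equally many tuples from $G$ and from $G'$, so $M_i(G)=M_i(G')$ for all $i$. ∎

**Proposition 2.** *Suppose that the zero-dimensional diagrams of an equivariant generator are at least as expressive as $k$-FWL for some $k\geq2$. Then its filtrations of graphs with $n$ vertices take at least $2^{n/4-O(\log n)}$ distinct values in total.*

*Proof.* Let $q$ be the number of these values. A zero-dimensional diagram has at most $n$ points, since each is created by a different vertex. Padding with $(\infty,\infty)$ turns it into a list of $n$ pairs over $q+1$ symbols, so at most $(q+1)^{2n}$ diagrams occur.

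By the theorem of Babai, Erdős, and Selkow [1], a fraction $1-o(1)$ of the $2^{\binom n2}$ graphs on $\{1,\dots,n\}$ is distinguished by $1$-WL from every non-isomorphic graph. The same holds for $k$-FWL, which is at least as expressive as $1$-WL [7]. Each isomorphism class contains at most $n!$ of these graphs, so

$$(q+1)^{2n}\geq(1-o(1))\,2^{\binom n2}/n!\,.$$

Taking logarithms and using $n!\leq n^n$ gives $\log_2(q+1)\geq \frac{n-1}{4}-\frac12\log_2 n-o(1)$. ∎
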